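# How little does it take to make tokenization space hard?

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model assigns probabilities to token sequences, and many token sequences can spell one string. Geh et al. (2024) showed that deciding whether some tokenization of a string exceeds a given probability is NP-complete, and that summing over all tokenizations is #P-hard. We derive both theorems from one exact identity. The construction is a five-token unigram model that swaps two of its probabilities after reading a satisfied formula. Each tokenization of a suitable string then has probability $\epsilon$ or $2\epsilon$, according to whether it falsifies or satisfies the formula. No error estimates are needed, and the hardness holds for one fixed model whose next-token probabilities are all $0.1$, $0.2$ or $0.5$.

## 1 Introduction

An autoregressive large language model (LLM) scores text one token at a time. If its vocabulary contains `a`, `b` and `ab`, then the text `ab` can be read as `[a,b]` or as `[ab]`, and $n$ copies of it can be read in $2^n$ ways. Which reading is the most likely, and how likely are they all together?

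Geh et al. (2024, Theorems 4.2 and 5.2) proved that both questions are hard. For each question they turn a Boolean formula into an LLM defined by thirteen cases. Nine cases steer the model through a truth assignment, and four test the clauses. For the counting result, they make some probabilities exponentially small, bound the marginal from above and below, and recover the count by binary search.

In this paper, we ask how much of this machinery is needed. The steering can be dropped, because

$$0.2\times 0.5=0.1.$$

A unigram model that gives these three probabilities to `a`, `b` and `ab` is indifferent between `[a,b]` and `[ab]`. It therefore treats all assignments alike without looking at its history. The estimates can be dropped as well. If the formula is tested once, all falsifying assignments have the same known probability, so we can subtract their mass instead of making it negligible.

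**Contributions.** We show that: (i) both theorems follow from a single identity, one by taking a maximum and the other by taking a sum; and (ii) the same argument gives hardness when the vocabulary and the LLM are fixed in advance.

## 2 Related Work

The only earlier proof of these two theorems that we know of is that of Geh et al. (2024). We keep their choice of 3-SAT and their idea of storing a bit in the way a substring is split. Generating an assignment and then testing it is a standard pattern in probabilistic inference (Cooper, 1990; Roth, 1996). Its closest use is by Pachet and Roy (2026), who test a whole formula in one autoregressive step to prove hardness of decoding and of conditioning on length. Their results do not concern tokenizations, and their reduction builds a new model for each formula, with probabilities $0$ and $1$ that logits cannot express. Writing the formula into the text, ahead of the assignment, follows Lin et al. (2021). Other hardness results concern the longest plausible tokenization (Artola Velasco et al., 2025) and the choice of vocabulary (Whittington et al., 2024). What we add is the indifferent unigram model, which makes the standard pattern exact in tokenization space while keeping every probability a positive constant.

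## 3 One LLM Turns Tokenizations into Assignments

A vocabulary $\mathcal V$ is a finite set of nonempty strings, called tokens. A token sequence $\boldsymbol v=(v_1,\dots,v_m)$ is a *tokenization* of a string $\boldsymbol x$ if it concatenates to $\boldsymbol x$. An LLM $p$ maps each history of tokens to a distribution over $\mathcal V$. We set

$$p(\boldsymbol v,\boldsymbol x)=\prod_{i=1}^{m}p(v_i\mid v_1,\dots,v_{i-1})$$

when $\boldsymbol v$ is a tokenization of $\boldsymbol x$, and $p(\boldsymbol v,\boldsymbol x)=0$ otherwise.

As in Geh et al. (2024), LLMs come from a class $\mathcal L$ that is *efficient* and *expressive*. Efficiency means that next-token probabilities are rationals, computable in polynomial time from the model and the history. We use it only for membership in NP. From expressivity we need only that $\mathcal L$ contains the one model $p^\star$ defined below (see Appendix A).

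We rely on the same two classical results as the original proof. Given a conjunction $\psi$ of clauses with at most three literals each, deciding whether $\psi$ is satisfiable is NP-complete (Cook, 1971; Karp, 1972), and computing its number $\#\psi$ of satisfying assignments is #P-complete (Valiant, 1979).

We identify such a formula with a standard binary encoding of it, of length $|\psi|$. The encoding records the number $n\ge1$ of variables in unary. For $z\in\{0,1\}^n$, we write $\psi(z)\in\{0,1\}$ for the truth value of $\psi$ at $z$.

**Definition 3.1 (The Model).** Let $\mathcal V=\{\mathtt 0,\mathtt 1,\mathtt{ab},\mathtt a,\mathtt b\}$. For a formula $\psi$ and an assignment $z$ to its $n$ variables, let $h(\psi,z)$ be the token sequence that lists the bits of $\psi$ and then, for $i=1,\dots,n$, lists `[ab]` if $z_i=1$ and `[a,b]` if $z_i=0$. The next-token distribution of $p^\star$ is:

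| History | `0` | `1` | `ab` | `a` | `b` |
|---|---|---|---|---|---|
| $h(\psi,z)$ for some $\psi,z$ with $\psi(z)=1$ | **0.2** | 0.1 | 0.1 | **0.1** | 0.5 |
| any other | 0.1 | 0.1 | 0.1 | 0.2 | 0.5 |

Both rows are positive and sum to one. Choosing the row takes polynomial time: parse the history and evaluate one formula on one assignment.

**Lemma 3.2.** *For a formula $\psi$ on $n$ variables, let*

$$\boldsymbol x_\psi=\psi\,(\mathtt{ab})^n\,\mathtt 0,\qquad \epsilon_\psi=10^{-(|\psi|+n+1)}.$$

*The tokenizations of $\boldsymbol x_\psi$ are the $2^n$ sequences $\boldsymbol v_z=(h(\psi,z),\mathtt 0)$ with $z\in\{0,1\}^n$, and*

$$p^\star(\boldsymbol v_z,\boldsymbol x_\psi)=\epsilon_\psi\,\bigl(1+\psi(z)\bigr).\tag{1}$$

*Proof.* The only token with more than one character is `ab`. A tokenization is therefore a choice, for each of the $n$ blocks `ab`, of whether to split it. This gives the sequences $\boldsymbol v_z$.

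No $h(\psi',z')$ is a proper prefix of $h(\psi,z)$: the bits before the first letter would force $\psi'=\psi$, and the two sequences would then spell the same string. Hence every token of $h(\psi,z)$ is scored by the second row. Each bit of $\psi$ contributes $0.1$, and so does each block, whether whole ($0.1$) or split ($0.2\times0.5$). The final `0` contributes $0.1\,(1+\psi(z))$. Multiplying gives (1). ∎

For example, if $\psi=z_1\vee z_2$, the tokenization that splits both blocks has probability $\epsilon_\psi$, and the other three have probability $2\epsilon_\psi$.

Both $\boldsymbol x_\psi$ and $\epsilon_\psi$ can be written down in time polynomial in $|\psi|$. It remains to take the maximum and the sum of (1).

## 4 Taking the Maximum Decides Satisfiability ...

**Problem 4.1 (Most-Likely Tokenization).** The input is a string $\boldsymbol x$, a vocabulary, an LLM $p\in\mathcal L$ over it, and a rational $\epsilon>0$. Decide whether $\max_{\boldsymbol v}p(\boldsymbol v,\boldsymbol x)>\epsilon$.

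**Theorem 4.2.** *Problem 4.1 is NP-complete, and remains so when the LLM is fixed to be $p^\star$.*

*Proof.* By (1), $\max_{\boldsymbol v}p^\star(\boldsymbol v,\boldsymbol x_\psi)>\epsilon_\psi$ exactly when $\psi$ is satisfiable. This proves NP-hardness.

On an arbitrary instance, a tokenization of probability above $\epsilon$ is a certificate. It has at most $|\boldsymbol x|$ tokens, so by efficiency we can check that it spells $\boldsymbol x$, multiply its next-token probabilities, and compare with $\epsilon$ in polynomial time. ∎

## 5 ... and Taking the Sum Counts the Solutions

**Problem 5.1 (Marginal String Probability).** The input is a string $\boldsymbol x$, a vocabulary, and an LLM $p\in\mathcal L$ over it. Compute $p(\boldsymbol x)=\sum_{\boldsymbol v}p(\boldsymbol v,\boldsymbol x)$.

**Theorem 5.2.** *Problem 5.1 is #P-hard, and remains so when the LLM is fixed to be $p^\star$.*

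*Proof.* Summing (1) over $z$ gives $p^\star(\boldsymbol x_\psi)=\epsilon_\psi\,(2^n+\#\psi)$. One marginal query therefore yields

$$\#\psi=p^\star(\boldsymbol x_\psi)/\epsilon_\psi-2^n.\qquad∎$$

## 6 Conclusion

The two hardness theorems are the maximum and the sum of one identity. They hold for a fixed vocabulary with a single byte-pair merge, and for a fixed model that uses only two next-token distributions and never gives a token probability below $0.1$.

## 7 Limitations

Like the original theorems, these are worst-case results about a constructed model, and they do not show hardness for any particular trained network. Our model evaluates a whole formula in one step, whereas the original models evaluate one clause per step. Neither the theorems nor their assumptions impose that restriction, but Appendix B shows how to meet it.

## A Assumptions

Geh et al. (2024, Appendix A) take $\mathcal L$ to cover arbitrary autoregressive distributions, subject to polynomial-time evaluation and without requiring probabilities $0$ or $1$. The model $p^\star$ is of this kind.

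Their displayed Assumption A.1 is worded more narrowly, as it prescribes probabilities along only one token sequence at a time. Unless P = NP, that wording alone cannot imply hardness. It is met by models that list one next-token distribution per position. For those, both problems are solved by dynamic programming over pairs (tokens emitted, characters covered). The original proofs use the broader reading, and so does ours.

The original reductions build a model for each formula, which also suits classes whose members have bounded context. Our proof covers this setting too. Lemma 3.2 consults $p^\star$ only on histories that spell a prefix of $\boldsymbol x_\psi$. Any model that agrees with $p^\star$ on these histories, and can be built from $\psi$ in polynomial time, may replace it.

## B Hardness, One Clause at a Time

This variant is not needed for Theorems 4.2 and 5.2.

**Proposition B.1.** *Both hardness results hold for a fixed LLM that uses the two rows of Definition 3.1 and evaluates at most one clause per step.*

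*Proof.* Number the clauses of each formula $\psi$ as $0,\dots,K-1$, where we may assume $K\ge1$. Let $p^\circ$ use the first row exactly when the history is some $h(\psi,z)$ followed by $j\ge0$ zeros and $z$ satisfies clause $j\bmod K$ of $\psi$. Put

$$\boldsymbol x=\psi\,(\mathtt{ab})^n\,\mathtt 0^{(n+1)K},\qquad M=0.1^{\,|\psi|+n}\cdot0.2^{\,(n+1)K}.$$

As in Lemma 3.2, there is one tokenization for each $z$, and its prefix $h(\psi,z)$ has probability $0.1^{\,|\psi|+n}$. Each clause is then tested $n+1$ times, and each failed test contributes $0.1$ in place of $0.2$. If $z$ violates $u$ clauses, its tokenization therefore has probability $M\,2^{-(n+1)u}$.

Each satisfying assignment thus contributes $M$, and all other assignments together contribute at most $2^n\cdot M\,2^{-(n+1)}=M/2$. Hence $\psi$ is satisfiable exactly when the maximum exceeds $M/2$, and $\#\psi=\lfloor p^\circ(\boldsymbol x)/M\rfloor$. ∎
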